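# THE PRICE OF ADAPTIVE ARM SELECTION IN TESTING NESTED LINEAR CONTEXTUAL BANDITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how well the log of a $K$-armed linear contextual bandit can decide whether a small model suffices. The arms were selected by an unknown rule that may use the contexts, the past rewards and the true parameter. We assume that contexts are i.i.d. across rounds and are logged for all arms, that the selected contexts keep a fraction $q$ of the second moment in the directions being tested, and that the number of rounds $n$ exceeds a polynomial threshold. Consider testing the multi-armed model against a $d$-dimensional contextual model, with $K\le d$ and $q$ below a universal constant. We show that the smallest detectable squared signal, in the worst case over context distributions and rules, is
$$\frac1{qn}\min\Big\{d,\ (Kd/q)^{2/3}\Big\}$$
up to logarithmic factors. The exponent $2/3$ lies strictly between the exponent $1/2$ of classical testing and the exponent $1$ of estimation. The upper bound comes from an explicit test that needs neither propensities nor the context distribution. It extends to any nested null model at an additive cost in that model's dimension. The lower bound uses well-conditioned contexts, which are independent across arms when $K\ge\log_2(100n)$.

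## 1 INTRODUCTION

A linear contextual bandit offers a context $\alpha_{i,t}\in\mathbb R^d$ for each arm $i\in[K]$ in each round $t$. One arm $A_t$ is selected, and only its reward is observed:
$$g_{i,t}=\mu_i+\langle\theta^*,\alpha_{i,t}\rangle+\eta_{i,t}.\tag{1}$$
Given subspaces $\{0\}=V_0\subsetneq\cdots\subsetneq V_L=\mathbb R^d$, model selection asks which is the smallest one containing $\theta^*$.

Testing a model can be much cheaper than fitting the next one. With randomized data, a missing component is detectable once its variance reaches $\sqrt d/n$, while estimating it requires $d/n$. Foster et al. (2019) built model selection for contextual bandits on this gap.

Most bandit data, however, are selected adaptively. Anonymous (2027) show that selection can ruin the design matrix and bias the intercept estimates, which invalidates the analysis of OSOM (Chatterji et al., 2020). They conclude that such data cannot in general be used directly, and they add uniform exploration. This leaves a basic question: how much evidence about the model does an adaptive log contain?

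**Motivating Example:** A hospital records patient features, the treatments chosen by its clinicians, and the outcomes. The clinicians know a good deal about what works, and they stop offering a treatment to some groups as results arrive. An analyst later asks whether the features affect outcomes at all. The analyst cannot rerun the study and has no description of how the choices were made.

Selection can harm such a test in two ways.

- It can avoid the contexts that carry the signal. We measure this by the fraction $q$ of the signal that remains in the selected contexts.
- It can hide a signal that does remain, by reacting to past rewards.

We determine the size of the second effect. The table gives the value of $qn\times(\text{squared signal})$ needed to reject the model $\theta^*=0$. It ignores logarithms and assumes the conditions of Theorems 2 and 4.

| Selection rule | Required value | Source |
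|---|---|---|
| Does not use rewards | at most $\sqrt d$ | chi-square test |
| Arbitrary | at most $d$ | confidence ellipsoid |
| Known, uses past rewards | at least $\min\{d,K\sqrt d/q\}$ | Proposition 1 |
| Arbitrary | exactly $\min\{d,(Kd/q)^{2/3}\}$ | Theorems 2 and 4 |

**Contributions.**

- We give a test, `DBT`, that attains the last rate under every selection rule, for i.i.d. contexts and polynomially large $n$. It improves polynomially on the confidence ellipsoid whenever $K/q$ is polynomially smaller than $\sqrt d$.
- We prove a matching lower bound for $K\le d$ and small $q$. In the worst case, testing is as hard as estimation once $K/q\ge\sqrt d$.
- We derive a level selector for nested models. Under the same coverage and sample size conditions, its detection threshold depends on the true dimension in place of $d$, up to logarithms.

## 2 RELATED WORK

**Model selection in contextual bandits.** Chatterji et al. (2020) introduced model (1) and the test of $\theta^*=0$. The algorithm `SST-UCB` of Anonymous (2027) tests each level against the confidence ellipsoid of Abbasi-Yadkori et al. (2011). That test is valid under any selection rule, but its power guarantee needs a signal of order $d/n$. Foster et al. (2019) and Muthukumar & Krishnamurthy (2022) use faster quadratic statistics, computed on rounds in which the arm is chosen independently of the current contexts.

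**Signal detection.** The rate $\sqrt d/n$ for designs independent of the noise is classical (Baraud, 2002; Ingster et al., 2010). Duan et al. (2020) develop martingale tests of a global null, and Imbens et al. (2026) give tests that remain valid under strategic sampling of arms. Our question is the best power available when the sampling rule is unfavorable.

**Inference from adaptive data.** Khamaru et al. (2021) show that adaptivity can inflate the error for one coordinate by a factor $\sqrt d$. Lin et al. (2023) reduce this factor when few coordinates are adaptive. Shin et al. (2020) study the bias caused by adaptive stopping.

Our proofs borrow three ideas. Predictable weights that cancel an accumulated imbalance appear in Deshpande et al. (2018). We handle the null model through the online-to-confidence-set conversion of Abbasi-Yadkori et al. (2012). Designs that depend on the parameter and avoid the posterior mean appear in the regret lower bound of Jin (2026). To our knowledge, the rate $(Kd/q)^{2/3}$ and the test attaining it are new.

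## 3 PROBLEM SETUP AND GOALS

We take $K\ge2$, $|\mu_i|\le1$, $\|\theta^*\|\le1$ and $\|\alpha_{i,t}\|\le1$. The noises are independent, centered, $1$-sub-Gaussian and independent of the contexts. Put
$$x_{i,t}=(e_i,\alpha_{i,t})\in\mathbb R^D,\qquad D=K+d,\qquad \vartheta^*=(\mu,\theta^*).$$
We write $x_t,g_t,\eta_t$ for the values at the selected arm.

**Assumption 1 (I.i.d. rounds).** The tuples $(\alpha_{1,t},\dots,\alpha_{K,t})$ are i.i.d. over $t$. The matrix $\Sigma=\frac1K\sum_i\mathbb E[x_{i,t}x_{i,t}^\top]$ is invertible, and $x_{i,t}^\top\Sigma^{-1}x_{i,t}\le\Gamma$ almost surely.

Arms may be dependent within a round. Averaging the last inequality shows $\Gamma\ge D$. Centered contexts with common covariance at least $\rho_{\min}I$, as in Anonymous (2027), allow $\Gamma=K+1/\rho_{\min}$.

**Definition 1 (Rules and logs).** A *selection rule* chooses $A_t$ as any function of $\vartheta^*$, all the contexts, the rewards before round $t$, and independent randomness. The *log* consists of the contexts of all arms together with $(A_t,g_t)_{t\le n}$. A test sees only the log.

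Let $d_\ell=\dim V_\ell$ and $W_\ell=\mathbb R^K\times V_\ell$. Let $\Theta_\ell\subset W_\ell$ contain the parameters that obey the bounds above. The true level and the gap are
$$\ell^*=\min\{\ell:\theta^*\in V_\ell\},\qquad \gamma_\ell=\min_{\vartheta\in W_\ell}\|\vartheta^*-\vartheta\|_\Sigma .$$

No test can detect a signal that the rule never samples, so power requires coverage.

**Definition 2 (Coverage).** For $q\in(0,1]$, let $\mathcal C_\ell(q)$ be the event
$$\sum_{t\le n}(x_t^\top v)^2\ge qn\|v\|_\Sigma^2\qquad\text{for all }v\in W_\ell+\mathbb R\vartheta^* .$$

This event involves only the null model and one further direction. The full design matrix may be singular.

We want a test that rarely rejects level $\ell$ when $\theta^*\in V_\ell$, and rarely accepts it when $\gamma_\ell$ is large and $\mathcal C_\ell(q)$ occurs. Both guarantees must hold for every rule. Throughout,
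$$\Phi(d)=\min\{d,(Kd/q)^{2/3}\},\qquad \Lambda=\log(2nD/\delta),\qquad\delta\in(0,1).$$
The letters $c,C,C'$ and the symbol $\lesssim$ refer to universal constants.

## 4 WHY A NEW TEST IS NEEDED

Suppose first that the rule uses contexts but not rewards, and that the noise is standard Gaussian. Given the design, the drop in residual sum of squares from level $\ell$ to level $L$ is noncentral chi-square. It has at most $d$ degrees of freedom, and on $\mathcal C_\ell(q)$ its noncentrality is at least $qn\gamma_\ell^2$. Hence $qn\gamma_\ell^2\ge C\sqrt d$ suffices for small constant error.

Dependence on rewards changes this, even for a rule that is public and knows nothing about $\theta^*$.

**Proposition 1.** *Take the parameter range, context distribution and noise of Theorem 4 below. There is one rule, which does not depend on $\theta^*$, with the following property. For every test, some $\theta^*$ with*
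$$qn\gamma_0^2\ge c\min\{d,K\sqrt d/q\}$$
*satisfies $\Pr_0(\text{reject})+\Pr_{\theta^*}(\text{accept and }\mathcal C_0(q))\ge3/4$.*

The proof is in Appendix B. The rule selects contexts almost orthogonal to the current posterior mean. Each reward then carries signal, but it can hardly confirm what earlier rewards suggested.

## 5 ALGORITHMS

### 5.1 DBT: THE DEFERRED BETTING TEST

Write the residuals of the null model informally as $y=f+\eta$, where $f$ is the missing signal. Let $Gy$ be the sequence of online ridge predictions, so $G$ is strictly lower triangular.

The natural statistic bets $(Gy)_t$ on $y_t$. It is valid, but its drift contains $\langle f,G\eta\rangle$. The rule can make this term negative, because it chooses $f_t$ after seeing the earlier noise.

The transposed weights $\varphi=G^\top y$ do not have this defect, since the noise in $\langle f,\varphi\rangle=\langle Gf,y\rangle$ is a martingale. They are not legal bets, however, because $\varphi_s$ uses later rewards.

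Since $f$ is linear in the features, only the sum of the features weighted by $\varphi$ matters. We record this vector in a *ledger* and pay it off with legal bets in later blocks of rounds. The ledger is spread over all offered contexts, each with a bounded capacity. A rule can refuse the contexts that carry a debt, but then it cannot add new debt to them. The unpaid balance therefore stays within a constant multiple of one block's capacity.

**Algorithm 1: `DBT`**

**Input:** the log, a level $\ell$, and $q,\delta$. Let $C_0$ be a large universal constant.

If $K/q\ge\sqrt D$, compute the ridge estimate $\hat\vartheta$ with regularization $1$. Accept if and only if some $\vartheta\in\Theta_\ell$ has $\sum_t(x_t^\top(\hat\vartheta-\vartheta))^2\le C_0D\Lambda$.

Otherwise, set
$$B=\lceil(K/q)^{4/3}D^{1/3}\rceil,\quad T=\lceil n/B\rceil,\quad \lambda=\frac{qn}{64B},\quad \tau=C_0(K+d_\ell)\Lambda^2,$$
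$$H=\sqrt{C_0\Lambda/\lambda},\qquad Z=KHT\sqrt D,\qquad M=C_0BD\Lambda^2/Z,$$
and proceed as follows.

1. **Whiten.** Let $\hat\Sigma=\frac1{nK}\sum_{i,t}x_{i,t}x_{i,t}^\top$, and accept if it is singular. Put $z_{i,t}=\hat\Sigma^{-1/2}x_{i,t}$ and $z_t=z_{A_t,t}$.
2. **Remove the null model.** Let $\hat g_t$ be the Vovk–Azoury–Warmuth prediction of $g_t$ from the features projected on $W_\ell$. Put $y_t=g_t-\hat g_t$.
3. **Form blocks.** Split $[n]$ into consecutive blocks $I_1,\dots,I_B$ of length $T$ or $T-1$, with the longer ones first. Let $\bar I_b$ be $I_b$, padded by the preceding round if needed, so that $|\bar I_b|=T$.
4. **Compute backward weights.** For $t\in I_b$, let $N_t=\lambda I+\sum_{s\in I_b,\,s<t}z_sz_s^\top$ and $a_t=z_t^\top(N_t+z_tz_t^\top)^{-1}z_t$. Let $G_{ts}=z_t^\top N_t^{-1}z_s$ if $s<t$ lie in the same block, and $G_{ts}=0$ otherwise. Put $\varphi=G^\top y$, and let $\bar\varphi_t$ be $\varphi_t$ clipped to $\pm\sqrt{C_0\Lambda a_t}$.
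5. **Run the ledger.** Define
$$\Psi_b(R)=\min_{|\rho_{i,t}|\le H\|z_{i,t}\|}\ \sum_{i\in[K],\,t\in\bar I_b}\rho_{i,t}^2+M\Big\|R-\sum_{i\in[K],\,t\in\bar I_b}\rho_{i,t}z_{i,t}\Big\|.\tag{2}$$
Start from $R_1=0$. In block $b$, let $\rho$ attain $\Psi_b(R_b)$ and bet $w_t=\rho_{A_t,t}$ for $t\in I_b$. Then update
$$R_{b+1}=R_b+\sum_{t\in I_b}(\bar\varphi_t-w_t)z_t.$$
6. **Decide.** Accept if and only if $\|\varphi-\bar\varphi\|^2\le9\tau$ and some $\vartheta\in\Theta_\ell$ satisfies
$$\sum_t(\hat g_t-x_t^\top\vartheta)^2\le\tau,\qquad \sum_tw_t(g_t-x_t^\top\vartheta)\le C_0\Lambda^2\sqrt{BD}.\tag{3}$$

Every step is linear algebra or a convex program of polynomial size. The following theorem is proved in Appendix A.

**Theorem 2 (Guarantee of `DBT`).** *Suppose that Assumption 1 holds and that*
$$n\ge C\Lambda(K/q)^4\Gamma^2.\tag{4}$$
*Then the following hold for every selection rule.*

*(a) If $\theta^*\in V_\ell$, then `DBT` rejects with probability at most $\delta$.*

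*(b) If*
$$qn\gamma_\ell^2\ge C\Lambda^2\big(K+d_\ell+\Phi(d)\big),\tag{5}$$
*then $\Pr(\text{accept and }\mathcal C_\ell(q))\le\delta$.*

**Remark 1 (Origin of the exponent).** With $B$ blocks, the bets have noise of order $\sqrt{BD}$. The unpaid ledger can conceal a selected signal of squared norm $K^2D/(q^2B)$. The two quantities balance at $(KD/q)^{2/3}$.

### 5.2 SELECTING A LEVEL

For each pair $\ell<j$, run `DBT` for level $\ell$ with the contexts projected on $V_j$ and with confidence $\delta/L^2$. Let $\hat\ell$ be the smallest level accepted against every $j>\ell$.

**Corollary 3.** *Under Assumption 1 and (4), for every rule, the following holds with probability at least $1-\delta$. First, $\hat\ell\le\ell^*$. Second, if $\ell^*\ge1$, the event $\mathcal C_{\ell^*-1}(q)$ occurs, and*
$$qn\gamma_{\ell^*-1}^2\ge C\Lambda^2\big(K+d_{\ell^*-1}+\Phi(d_{\ell^*})\big),$$
*then $\hat\ell=\ell^*$.*

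## 6 LOWER BOUNDS

The next theorem shows that $\Phi(d)$ cannot be improved. Its proof is in Appendix B.

**Theorem 4 (Lower bound).** *Let $d$ be even, $2\le K\le d$, $0<q\le c$ and $n\ge Cd^2/q$. Let $\mu=0$ and let the noise be standard Gaussian. There is a context distribution with the following properties.*

- *It satisfies Assumption 1 with $\Gamma=4d$.*
- *All arms have mean zero and a common covariance at least $I/(3d)$. They are independent if $K\ge\log_2(100n)$.*
- *For every test, even one that knows this distribution, there are a rule for the parameter $0$, a parameter $\theta^*$ with $qn\gamma_0^2\ge c\,\Phi(d)$, and a rule for $\theta^*$, such that*
$$\Pr\nolimits_0(\text{reject})+\Pr\nolimits_{\theta^*}(\text{accept and }\mathcal C_0(q))\ge3/4.$$

**Remark 2 (Optimality).** For $K\le d$ we have $K\le\Phi(d)$. When the conditions of both theorems hold, the minimax threshold for level $0$ is therefore $\gamma_0^2\asymp\Phi(d)/(qn)$, up to a factor $\Lambda^2$.

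**Remark 3 (Interpretation).** The rule extends that of Proposition 1 by using $\theta^*$ to decide when to abandon a group of features. Abandonment pushes the posterior mean of the remaining groups back toward zero. Its probability given the observed past is constant, so its timing reveals nothing about which hypothesis holds. For $K\ge\log_2(100n)$, the instance satisfies the context assumption of Anonymous (2027). Under that assumption, the rate $\sqrt d/n$ is therefore unattainable from arbitrary adaptive logs, even with constant coverage.

## 7 LIMITATIONS

- The results concern testing. They do not close the regret gap for $d_{\ell^*}>K$ left by Anonymous (2027).
- The upper bound needs identically distributed rounds, the contexts of unselected arms, and the sample size (4), which we have not optimized.
- Coverage includes the intercept directions, so every arm must be pulled at least $qn/K$ times.
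- The rate is a worst case over context distributions, and the exponent $2/3$ in the lower bound uses a rule that knows $\theta^*$.
- We do not show that the term $d_\ell$ in (5) is necessary.

## 8 CONCLUSION

An adaptive log with i.i.d. contexts, coverage and enough rounds still supports testing below the estimation rate, provided $K/q$ is well below $\sqrt d$. In the worst case it does not support the classical rate. For the test of the multi-armed model, deferred betting attains the exact order $\min\{d,(Kd/q)^{2/3}\}/(qn)$ up to logarithms.

## A PROOFS OF THEOREM 2 AND COROLLARY 3

Lemmas 1 to 4 concern the case $K/q<\sqrt D$. The constant $C_0$ is fixed first, and $C$ is chosen after it.

**Lemma 1 (Blocks have similar capacity).** *With probability at least $1-\delta/2$ over the contexts, both of the following hold.*

*(i) $\Sigma/2\preceq\hat\Sigma\preceq2\Sigma$, and hence $\|z_{i,t}\|^2\le2\Gamma\le\lambda$.*

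*(ii) $|\Psi_b(R)-\Psi_{b'}(R)|\le MZ/B$ for all $b,b',R$.*

*Proof.* The matrices $\frac1K\sum_i\Sigma^{-1/2}x_{i,t}x_{i,t}^\top\Sigma^{-1/2}$ are i.i.d., with mean $I$ and norm at most $\Gamma$. Lemma 7 gives the matrix inequalities in (i), with failure probability at most $\delta/4$. The bound $2\Gamma\le\lambda$ follows from (4), $\Gamma\ge D$ and $B\le2(K/q)^{4/3}D^{1/3}$.

For (ii), write the penalty in (2) as a maximum over $\|u\|\le M$. The minimax theorem gives
$$\Psi_b(R)=\max_{\|u\|\le M}\Big\{u^\top R-\sum_{t\in\bar I_b}F_t(u)\Big\},\qquad F_t(u)=\sum_i\psi_{i,t}(u^\top z_{i,t}),$$
where $\psi_{i,t}(a)=\max_{|\rho|\le H\|z_{i,t}\|}(a\rho-\rho^2)$. This function is nonnegative, vanishes at $0$, and is $H\|z_{i,t}\|$-Lipschitz.

Pair the rounds of $\bar I_b\setminus\bar I_{b'}$ with those of $\bar I_{b'}\setminus\bar I_b$, giving at most $T$ pairs $(t_k,t_k')$. Then
$$\sup_R|\Psi_b(R)-\Psi_{b'}(R)|\le Y:=\sup_{\|u\|\le M}\Big|\sum_k\big(F_{t_k}(u)-F_{t'_k}(u)\big)\Big|.$$
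Swapping the two rounds of a pair preserves the law of the contexts, the matrix $\hat\Sigma$, and event (i). On (i), we may therefore insert independent random signs into the sum without changing the law of $Y$.

Condition on contexts satisfying (i). Split the signed sum into $2K$ sums, one for each arm and each side of the pairing. Lemma 8 bounds the expected supremum of each by
$$2M\Big(\sum_kH^2\|z_{i,t_k}\|^4\Big)^{1/2}\le4MH\Gamma\sqrt T.$$
Since $0\le F_t\le2KMH\Gamma$, changing one sign changes $Y$ by at most $4KMH\Gamma$. McDiarmid's inequality and a union bound over $b,b'$ give
$$Y\le C'KMH\Gamma\sqrt{T\Lambda},$$
with total failure probability at most $\delta/4$. This is at most $MZ/B$ if $n\ge C'^2B^3\Gamma^2\Lambda/D$. That condition follows from (4), because $B^3\le8(K/q)^4D$. ∎

From now on we condition on contexts satisfying Lemma 1 and on the randomness of the rule. Then $z_t$, $a_t$, $G_{ts}$, $\hat g_t$ and $w_t$ are all determined before $\eta_t$. For $w_t$ this holds because $R_b$ uses only rewards from earlier blocks.

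**Lemma 2 (The ridge operator).** *For every sequence of selections:*

*(a) $\sum_tG_{ts}^2\le2a_s\le2\|z_s\|^2/\lambda$ for every $s$, and $\sum_sa_s\le BD\Lambda$.*

*(b) If $f_t=z_t^\top v$, then $\|f-Gf\|^2\le2B\lambda\|v\|^2$.*

*(c) $\|G\|_{\rm op}\le3$.*

*Proof.* Work within one block. Put $k_t=z_t^\top N_t^{-1}z_t\le1$ and $N_t^+=N_t+z_tz_t^\top$. By the Sherman–Morrison formula,
$$(z_t^\top N_t^{-1}u)^2=(1+k_t)\,u^\top\big(N_t^{-1}-(N_t^+)^{-1}\big)u.\tag{6}$$

For (a), sum (6) over $t>s$ with $u=z_s$. Also $a_t=k_t/(1+k_t)\le\log(1+k_t)$, and $1+k_t=\det N_t^+/\det N_t$. So the $a_t$ of one block sum to at most $D\log(1+T)\le D\Lambda$.

For (b), note that $(f-Gf)_t=\lambda z_t^\top N_t^{-1}v$, and sum (6) with $u=v$.

For (c), take any vector $y$ and put $m_t=\sum_{s<t}z_sy_s$ within the block. Expanding gives the standard ridge identity
$$(m_t+z_ty_t)^\top(N_t^+)^{-1}(m_t+z_ty_t)-m_t^\top N_t^{-1}m_t=y_t^2-\frac{(y-Gy)_t^2}{1+k_t}.$$
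The left side telescopes to a nonnegative number. Hence $\|y-Gy\|^2\le2\|y\|^2$. ∎

**Lemma 3 (The ledger stays bounded).** *For every sequence of selections and rewards, and every $v$,*
$$\|w\|^2\le2C_0BD\Lambda^2,\qquad |v^\top R_{B+1}|\le4Z\|v\|.$$

*Proof.* Take the minimizer for $\Psi_b(R_b)$. For each $t\in I_b$, replace its entry $\rho_{A_t,t}=w_t$ by $\bar\varphi_t$. The new vector is feasible, since $|\bar\varphi_t|\le\sqrt{C_0\Lambda a_t}\le H\|z_t\|$. When $R_b$ is replaced by $R_{b+1}$, the penalty in (2) is unchanged. Thus
$$\Psi_b(R_{b+1})\le\Psi_b(R_b)+\sum_{t\in I_b}(\bar\varphi_t^2-w_t^2).$$
We have $\Psi_1(0)=0$, and each change of block index costs at most $MZ/B$. Lemma 2(a) gives $\|\bar\varphi\|^2\le C_0BD\Lambda^2=MZ$. Summing over blocks,
$$\|w\|^2+\Psi_b(R_{B+1})\le2MZ\qquad\text{for every }b.$$

This proves the first claim. It also shows that, for every $b$, the vector $R_{B+1}$ is within distance $2Z$ of a feasible sum in (2). Hence
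$$|v^\top R_{B+1}|\le2Z\|v\|+H\min_b\sum_{i,\,t\in\bar I_b}\|z_{i,t}\|\,|z_{i,t}^\top v|.$$
Because $\sum_{i,t}z_{i,t}z_{i,t}^\top=nKI$, Cauchy–Schwarz bounds the corresponding sum over all rounds by $nK\sqrt D\|v\|$. Each round lies in at most two padded blocks. The minimum is therefore at most $2TK\sqrt D\|v\|$. ∎

**Lemma 4 (Noise).** *Let $p=K+d_\ell$. With conditional probability at least $1-\delta/2$, all of the following hold.*

*(a) $|(G^\top\eta)_s|\le\sqrt{C_0\Lambda a_s}$ for every $s$.*

*(b) $|\langle w,\eta\rangle|\le C_0\Lambda^2\sqrt{BD}$.*

*(c) For every $\vartheta\in\Theta_\ell$, the vector $f_t=x_t^\top(\vartheta^*-\vartheta)$ satisfies $|\langle\eta,Gf\rangle|\lesssim\sqrt{p\Lambda}\,(\sqrt p+\|Gf\|)$.*

*(d) If $\theta^*\in V_\ell$, then $\sum_t(\hat g_t-x_t^\top\vartheta^*)^2\le\tau$.*

*Proof.* For (a), condition on the past at round $s$ and apply Lemma 5(a) with the bound $\sum_tG_{ts}^2\le2a_s$. Then take a union bound over $s$. Part (b) follows from Lemma 5(a) and Lemma 3.

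For (c), write $(Gf)_t=\langle\sum_sG_{ts}x_s,\ \vartheta^*-\vartheta\rangle$. The first vector is predictable and has norm at most $\sqrt2n$, since $|G_{ts}|\le1$. The second has squared norm at most $4(K+1)$ and lies in the fixed space $W_\ell+\mathbb R\vartheta^*$, of dimension at most $p+1$. Apply Lemma 5(b) in that space.

For (d), put $e_t=x_t^\top\vartheta^*-\hat g_t$. With high probability $\max_tg_t^2\lesssim\Lambda$, and then Lemma 6 gives $\|e\|^2+2\langle e,\eta\rangle\lesssim p\Lambda^2$. Lemma 5(a) with $\beta=-1/2$ gives $-2\langle e,\eta\rangle\le\|e\|^2/2+C'\Lambda$. Hence $\|e\|^2\lesssim p\Lambda^2$.

Give each part failure probability $\delta/8$, and take $C_0$ large. ∎

*Proof of Theorem 2.* Put $E_*=(KD/q)^{2/3}$. Treating $d\le K$ and $d>K$ separately shows that
$$\min\{D,E_*\}\le2(K+\Phi(d)).\tag{7}$$
Moreover, $D\le E_*$ exactly when $K/q\ge\sqrt D$.

**The ellipsoid case.** Let $K/q\ge\sqrt D$. By Lemma 5(b) and $\|\vartheta^*\|^2\le K+1$, with probability at least $1-\delta$ we have $\sum_t(x_t^\top(\hat\vartheta-\vartheta^*))^2\le C_0D\Lambda$. This proves (a). On the same event, acceptance and coverage imply $qn\gamma_\ell^2\le4C_0D\Lambda$. By (7), this contradicts (5).

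For the rest of the proof let $K/q<\sqrt D$, and work on the events of Lemmas 1 and 4.

**Validity.** Let $\theta^*\in V_\ell$. By Lemma 4(b) and (d), $\vartheta^*$ satisfies (3). Also $\varphi=G^\top\eta+G^\top e$ with $\|e\|^2\le\tau$. By Lemma 4(a), the first term lies in the clipping range. Therefore $\|\varphi-\bar\varphi\|^2\le\|G^\top e\|^2\le9\tau$, and the test accepts.

**Power.** Suppose that the test accepts with witness $\vartheta$, and that $\mathcal C_\ell(q)$ occurs. Define
$$v=\hat\Sigma^{1/2}(\vartheta^*-\vartheta),\qquad f_t=z_t^\top v,\qquad e_t=x_t^\top\vartheta-\hat g_t,\qquad E=\|f\|^2.$$
Then $y=f+\eta+e$ and $\|e\|^2\le\tau$. Coverage gives
$$qn\gamma_\ell^2\le E,\qquad \|v\|^2\le2E/(qn).$$

By Lemma 2(b), $\|f-Gf\|^2\le E/16$. Hence $\langle f,Gf\rangle\ge3E/4$ and $\|Gf\|\le\frac54\sqrt E$. Using $\langle\varphi,f\rangle=\langle y,Gf\rangle$, the clipping check and Lemma 4(c), we get
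$$\langle\bar\varphi,f\rangle\ge\langle f+\eta+e,Gf\rangle-3\sqrt{\tau E}\ge\tfrac34E-C'(\sqrt{\tau E}+\tau).\tag{8}$$

The ledger update gives the exact identity
$$\langle\bar\varphi,f\rangle=\langle w,f\rangle+v^\top R_{B+1}.$$
Since $g_t-x_t^\top\vartheta=f_t+\eta_t$, the second condition in (3) and Lemma 4(b) give
$$\langle w,f\rangle\le2C_0\Lambda^2\sqrt{BD}\lesssim\Lambda^2E_*.$$
Lemma 3 and $T\le2n/B$ give
$$(v^\top R_{B+1})^2\lesssim\frac{K^2T^2D\Lambda}{\lambda}\cdot\frac E{qn}\lesssim\frac{\Lambda K^2D}{q^2B}\,E\le\Lambda E_*E.$$

Combining these bounds with (8) yields
$$E\lesssim\sqrt{\tau E}+\tau+\Lambda^2E_*+\sqrt{\Lambda E_*E}.$$
Therefore $qn\gamma_\ell^2\le E\lesssim\tau+\Lambda^2E_*$. By (7), this contradicts (5) when $C$ is large. ∎

*Proof of Corollary 3.* Projecting the contexts does not increase $\Gamma$. Replacing $\delta$ by $\delta/L^2$ multiplies $\Lambda$ by at most $3$. For $j\ge\ell^*$ the projected model is well specified, so Theorem 2 applies after enlarging $C$.

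Part (a), applied to the pairs $(\ell^*,j)$, gives $\hat\ell\le\ell^*$. For $\ell<\ell^*$ we have $\gamma_\ell\ge\gamma_{\ell^*-1}$, $d_\ell\le d_{\ell^*-1}$ and $\mathcal C_{\ell^*-1}(q)\subseteq\mathcal C_\ell(q)$. Part (b), applied to the pairs $(\ell,\ell^*)$, therefore rejects every smaller level. A union bound finishes the proof. ∎

## B PROOFS OF THEOREM 4 AND PROPOSITION 1

The two proofs share one construction. Symbols introduced here are unrelated to those of Algorithm 1.

**Parameters.** Fix $c_3=10^{-6}$ and $c_1=c_3^2/24$. Choose $c_2$ small, then $c\le c_1$ small and $C$ large. Put
$$r=\frac q{c_1}\le1,\qquad\omega=\frac rK,\qquad\kappa=\frac d{400rn},\qquad\Delta^2=\frac{\mathcal E}{rn},\qquad\varepsilon=\frac{\Delta^2}\kappa=\frac{400\mathcal E}d,$$
where
$$\mathcal E=\begin{cases}c_2\min\{d,(Kd/r)^{2/3}\}&\text{for Theorem 4},\\ c_2\min\{d,K\sqrt d/r\}&\text{for Proposition 1}.\end{cases}$$
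Since $c_2\le\mathcal E\le c_2d$ and $rn\ge Cd^2$, we have
$$\varepsilon\le400c_2\le\tfrac14,\qquad\kappa\le\Delta\le\tfrac12,\qquad d\Delta^2\le1.$$

**Contexts and prior.** Split $\mathbb R^d$ into $d/2$ orthogonal planes. In each round, each arm is independently *blank*, with context $0$, with probability $1/2$. Every other arm independently receives a uniform unit vector in a uniform plane. Until the last step of the proof, we condition each round on having at least one blank arm.

With or without this conditioning, each context has mean zero and covariance $p_1I/d$, where $p_1\in[1/3,1/2]$. Thus Assumption 1 holds with $\Gamma=4d\ge K+3d$.

Under the alternative, $\theta^*=\Delta(s_1,\dots,s_{d/2})$, where the $s_j$ are independent uniform unit vectors in the planes. Then $\|\theta^*\|\le1$ and $\gamma_0^2=p_1\Delta^2/2$. So $qn\gamma_0^2\ge c_1\mathcal E/6$, which is the signal size claimed in each statement.

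**The rules.** Let $\nu_{b,Q}$ be the law on the unit circle with density proportional to $\exp(\langle s,b\rangle-s^\top Qs/2)$, and let $m(b,Q)$ be its mean. By symmetry $m(0,Q)=0$. The Jacobian of $m$ in $b$ is a covariance matrix of norm at most $1$. Hence
$$\|m(b,Q)\|\le\|b\|.\tag{9}$$

Each plane $j$ starts *open*, with state $b_j=0$ and $Q_j=0$. Let $u_j$ be a unit vector parallel to $m(b_j,Q_j)$, or a fixed unit vector in the plane if this mean is zero. An arm is *eligible* if its context $\alpha$ is a unit vector in an open plane $j$ and
$$|\langle\alpha,u_j\rangle|\le\sin(\pi\omega/2).$$
A uniform unit vector in the plane meets this condition with probability $\omega$.

If an eligible arm exists, the rule selects one uniformly, and we call the round *active*. Otherwise it selects a uniform blank arm. The number $N$ of active rounds satisfies $\mathbb EN\le nK\omega=rn$.

Consider an active round in plane $j$, with context $\alpha$ and reward $g$. Put
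$$b^+=b_j+\Delta g\alpha,\qquad Q^+=Q_j+\Delta^2\alpha\alpha^\top.$$
For Theorem 4, let $\zeta=\frac\kappa2\,b_j/\|b_j\|$, with $\zeta=0$ if $b_j=0$. For Proposition 1, let $\zeta=0$ always. The new state of the plane is $(b^+-\zeta,Q^+)$.

The null rule keeps the plane open with probability $1-\kappa$. The alternative rule keeps it open with probability
$$\frac{(1-\kappa)\,e^{-\langle s_j,\zeta\rangle}}{\int e^{-\langle s,\zeta\rangle}\,d\nu_{b^+,Q^+}(s)}\le(1-\kappa)e^\kappa\le1.\tag{10}$$
A closed plane is never used again. For Proposition 1 the two rules coincide and do not use $\theta^*$.

**The posterior.** Reveal the closures to the test as well. Let $P_0$ be the null law, and let $P_1$ be the alternative law averaged over the prior.

Under $P_1$, given the history, the $s_j$ are independent, and each open plane has posterior $\nu_{b_j,Q_j}$. This follows by induction. The contexts and the choice of arm carry no further information about the $s_j$. The reward changes the posterior to $\nu_{b^+,Q^+}$. Staying open multiplies its density by $e^{-\langle s,\zeta\rangle}$.

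Averaging (10) over $\nu_{b^+,Q^+}$ gives exactly $1-\kappa$. So the closures have the same conditional law under $P_0$ and $P_1$, and only the rewards in active rounds contribute to the divergence.

For such a reward, let $s,s'$ be independent posterior draws. Its conditional chi-square divergence from $\mathcal N(0,1)$ is
$$\mathbb E\,e^{\Delta^2\langle s,\alpha\rangle\langle s',\alpha\rangle}-1\le\Delta^2\langle m(b_j,Q_j),\alpha\rangle^2+\Delta^4\le3\omega^2\Delta^2\|b_j\|^2+\Delta^4.$$
The last step uses eligibility and (9). Let $U$ be the $P_1$-expectation of the sum, over active rounds, of $\|b_j\|^2$ for the plane in use, taken before its update. The chain rule gives
$$\mathrm{KL}(P_1\|P_0)\le3\omega^2\Delta^2U+\mathcal E^2/(rn).\tag{11}$$

**Bounding $U$ for Theorem 4.** In an active round, $b=b_j$ moves by $\xi=\Delta g\alpha-\zeta$. Condition on the history and on $\alpha$. Since $|\mathbb Eg|\le\Delta$,
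$$\mathbb E\langle b,\xi\rangle\le(\Delta^2-\kappa/2)\|b\|\le-\kappa\|b\|/4.$$
Also $\|\xi\|\le\Delta(|\eta|+1)$, so $\mathbb E\|\xi\|^2\le4\Delta^2$ and $\mathbb E\|\xi\|^3\le8\Delta^3$.

The Hessian of $\|b\|^3$ has norm at most $6\|b\|$. Taylor's formula therefore gives
$$\|b+\xi\|^3\le\|b\|^3+3\|b\|\langle b,\xi\rangle+3\|b\|\|\xi\|^2+\|\xi\|^3.$$
Taking expectations and using $\kappa\le\Delta$,
$$\mathbb E\|b+\xi\|^3-\|b\|^3\le-\tfrac34\kappa\|b\|^2+12\Delta^2\|b\|+8\Delta^3\le-\tfrac\kappa2\|b\|^2+\frac{152\Delta^4}\kappa.$$
The potential $\sum_j\|b_j\|^3$ starts at zero and is nonnegative. Hence $U\le304\,\varepsilon^2rn$. The first term of (11) is then at most
$$912\,\omega^2\varepsilon^2\mathcal E\lesssim\frac{r^2\mathcal E^3}{K^2d^2}\le c_2^3.$$

**Bounding $U$ for Proposition 1.** Use the potential $\sum_{j\text{ open}}\|b_j\|^2$. By (9), its expected change in an active round is at most
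$$(1-\kappa)\big((1+2\Delta^2)\|b\|^2+2\Delta^2\big)-\|b\|^2\le-\tfrac\kappa2\|b\|^2+2\Delta^2.$$
Hence $U\le4\varepsilon rn$, and the first term of (11) is at most $12\omega^2\varepsilon\mathcal E\lesssim c_2^2$.

In both cases the second term of (11) is at most $c_2^2$. For small $c_2$, Pinsker's inequality gives
$$\mathrm{TV}(P_0,P_1)\le0.1.\tag{12}$$

**Coverage.** We show in three steps that $\mathcal C_0(q)$ has probability at least $0.95$ under the alternative.

*Many rounds are active.* The expected number of closures is at most $\kappa rn=d/400$. So with probability at least $0.99$, at least half of the planes stay open throughout. While this holds, a round with $k$ non-blank arms is active with probability at least $1-(1-\omega/2)^k\ge k\omega/4$. Averaging over $k$ gives at least $r/12$. By a Chernoff bound, $N\ge rn/24$ with probability at least $0.98$.

*Most active rounds carry signal.* Call an active round *weak* if $|\langle s_j,\alpha\rangle|\le c_3$. We count three kinds of active round.

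- Suppose $\|b_j\|\le1$ and the plane has had at most $\Delta^{-2}$ earlier uses. Then $Q_j\preceq I$, so the posterior density is at most $e^{5/2}<13$ times the uniform density. The round is weak with conditional probability at most $13c_3$.
- The expected number of active rounds with $\|b_j\|>1$ is at most $U$.
- Each use closes its plane with conditional probability $\kappa$. The expected number of uses preceded by more than $\Delta^{-2}$ uses of the same plane is at most $(d/2)e^{-1/\varepsilon}/\kappa=200rn\,e^{-1/\varepsilon}$.

For small $c_2$, the expected number of weak rounds is therefore at most
$$13c_3rn+U+200rn\,e^{-1/\varepsilon}\le rn/4800.$$
With probability at least $0.99$, there are at most $rn/48$ weak rounds. Together with the first step, $f_t=\langle\theta^*,\alpha_{A_t,t}\rangle$ then satisfies
$$\sum_tf_t^2\ge c_3^2\Delta^2rn/48.$$

*Intercepts cannot absorb the signal.* By symmetry among arms, the $A_t$ are i.i.d. uniform. With probability at least $0.99$, every arm is pulled at least $n/(2K)$ times. Eligibility is unchanged when the contexts change sign, so $f_te_{A_t}$ is a martingale difference sequence given $\theta^*$. Thus $\mathbb E\|\sum_tf_te_{A_t}\|^2\le rn\Delta^2$, and $\|\sum_tf_te_{A_t}\|\le10\Delta\sqrt{rn}$ with probability at least $0.99$.

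On all these events, for every $h\in\mathbb R^K$ and $a\in\mathbb R$,
$$\begin{aligned}\sum_t(h_{A_t}+af_t)^2&\ge\frac{n\|h\|^2}{2K}+\frac{a^2c_3^2\Delta^2rn}{48}-20|a|\,\|h\|\,\Delta\sqrt{rn}\\&\ge\frac{n\|h\|^2}{4K}+a^2\Delta^2r\Big(\frac{c_3^2n}{48}-400K\Big)\\&\ge qn\Big(\frac{\|h\|^2}K+\frac{a^2\Delta^2}4\Big).\end{aligned}$$
The last step uses $n\ge CK$ and $q=c_3^2r/24$. For every $p_1\le1/2$, the final bracket is at least $\|(h,a\theta^*)\|_\Sigma^2$. So $\mathcal C_0(q)$ occurs.

**Conclusion.** By (12), every test satisfies
$$P_0(\text{reject})+P_1(\text{accept and }\mathcal C_0(q))\ge1-0.1-0.05=0.85.$$

If $K\ge\log_2(100n)$, drop the conditioning on a blank arm, and let the rules act arbitrarily in a round without one. The arms are then independent. Each of the two probabilities changes by at most $n2^{-K}\le0.01$.

In either case the sum exceeds $3/4$. Since $P_1$ is an average over $\theta^*$, some $\theta^*$ in the support of the prior attains the bound. This proves Theorem 4 and Proposition 1. ∎

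## C TECHNICAL INEQUALITIES

**Lemma 5 (Martingale bounds).** *Let $\eta_t$ be conditionally $1$-sub-Gaussian.*

*(a) For predictable scalars $b_t$ and $\beta\in\mathbb R$, we have $\mathbb E\exp(\beta\sum_tb_t\eta_t-\frac{\beta^2}2\sum_tb_t^2)\le1$. In particular, if $\sum_tb_t^2\le V$ almost surely, then $\Pr(|\sum_tb_t\eta_t|>x)\le2e^{-x^2/(2V)}$.*

*(b) (Abbasi-Yadkori et al., 2011, Theorem 1.) Let $b_t\in\mathbb R^k$ be predictable. With probability at least $1-\delta$, for all $v\in\mathbb R^k$,*
$$\Big(\sum_t\eta_tb_t^\top v\Big)^2\le\Big(\|v\|^2+\sum_t(b_t^\top v)^2\Big)\Big(k\log\big(1+\textstyle\sum_t\|b_t\|^2\big)+2\log\frac1\delta\Big).$$

**Lemma 6 (Vovk, 2001; Azoury & Warmuth, 2001).** *Let $x_t\in\mathbb R^p$ satisfy $\|x_t\|^2\le2$. The predictions $\hat g_t=x_t^\top(I+\sum_{s\le t}x_sx_s^\top)^{-1}\sum_{s<t}x_sg_s$ satisfy, for every sequence $(g_t)$ and every $\vartheta$,*
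$$\sum_{t\le n}(\hat g_t-g_t)^2-\sum_{t\le n}(x_t^\top\vartheta-g_t)^2\le\|\vartheta\|^2+p\log(1+2n)\max_tg_t^2.$$

**Lemma 7 (Matrix Chernoff; Tropp, 2012).** *Let $X_1,\dots,X_n$ be independent $D\times D$ matrices with $0\preceq X_t\preceq\Gamma I$ and $\mathbb EX_t=I$. Then $I/2\preceq\frac1n\sum_tX_t\preceq2I$ with probability at least $1-2De^{-n/(8\Gamma)}$.*

**Lemma 8 (Contraction; Ledoux & Talagrand, 1991, Theorem 4.12).** *Let $\psi_k$ be $h_k$-Lipschitz with $\psi_k(0)=0$, and let $\epsilon_k$ be independent uniform signs. For fixed vectors $z_k$,*
$$\mathbb E\sup_{\|u\|\le M}\Big|\sum_k\epsilon_k\psi_k(u^\top z_k)\Big|\le2M\,\mathbb E\Big\|\sum_k\epsilon_kh_kz_k\Big\|\le2M\Big(\sum_kh_k^2\|z_k\|^2\Big)^{1/2}.$$
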